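\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\eps}{\varepsilon}

\title{Reweighting Makes Parallel Gibbs Sampling\\ Statistically Serializable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Splash system parallelizes a stochastic algorithm on $m$ threads by giving every sample weight $m$ and averaging once per pass. It makes no promise that a parallel run corresponds to a sequential one. We ask whether it does so in distribution. For the published Gibbs sampler the answer is no: it can lose a constant fraction of the posterior variance. The answer becomes yes if old assignments are also removed with weight $m$. For smooth mean-field models on $N$ variables, the joint law of all draws in a pass is then within total variation distance $O(m/\sqrt N)$ of the sequential law, at any temperature and from any initial state, although the threads exchange nothing during the pass. We extend this bound to sparser interactions, and to many passes over a partition that is never redrawn. We also prove a matching one-pass lower bound for every load-balanced execution engine that draws from the user's conditionals, even if it has the full dataset, unlimited computation and shared randomness.
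\end{abstract}

\section{Introduction}

A collapsed Gibbs sampler visits the data one element at a time and redraws a latent assignment using a table of counts~\cite{griffiths}. Each draw changes the table, so the algorithm is sequential. The usual distributed implementation gives each thread a copy of the table and merges the copies after a pass~\cite{newman}. This requires little communication, but it changes the distribution being sampled.

Existing theory controls such errors when the information used by a thread is only slightly out of date~\cite{desa,daskalakis}. With one synchronization per pass, a thread misses a constant fraction of a pass, and these bounds do not give accuracy in total variation. Other methods reproduce a sequential run exactly, by locking~\cite{low} or by repeated rounds of correction~\cite{liuyin}, and they communicate more often.

The Splash system of Zhang and Jordan~\cite{splash} adds one ingredient to the usual implementation: each of the $m$ threads treats every sample as if it occurred $m$ times. Their paper analyzes this device for stochastic gradient descent and tests it on Gibbs sampling. It explicitly forgoes \emph{serializability}, the guarantee that a parallel run is equivalent to a sequential one. For a randomized algorithm, however, it is enough to have equivalence in law. We call a parallel sampler \emph{statistically serializable} if the list of all its draws is close in total variation to the list produced by the sequential sampler. In this paper, we ask whether reweighting has this property, and for how many threads.

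\paragraph{Upper bounds} Splash adds a new assignment with weight $m$, but its delayed operator removes the old one with weight one. We show that this rule does not preserve the posterior. We then study the \emph{balanced rule}, which uses weight $m$ for both operations. Suppose that each of the $N$ variables receives bounded total influence, of which at most $O(1/D)$ comes from any single variable. With a random partition, one pass of the balanced rule is within total variation distance
\[
  O\big(m\sqrt N/D\big)
\]
of a sequential pass. In a mean-field model $D$ is of order $N$, so any $m=o(\sqrt N)$ is allowed. We assume nothing about mixing, uniqueness of modes or the initial state. If one partition is kept for $T$ passes, so that no data ever moves, the mean-field bound is $O(Tm\log N/\sqrt N)$.

\paragraph{Lower bound} One might hope to do better with other weights, with precomputation, or by coordinating the threads through a common seed. We consider all engines that call the user's sampling routine on arbitrarily chosen inputs and do not communicate during the pass. On an explicit model, every such engine that spreads the work evenly has error $\Omega(\min\{1,m\sqrt N/D\})$. Thus the balanced rule is optimal in this class, up to a constant factor.

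\section{Resampling with Shared Counts}
\label{sec:model}

There are $N$ data elements. Element $j$ has a local variable $z_j$ in a finite set $Z_j$. The shared variable is a vector $v=\sum_{l=1}^N\phi_l(z_l)$ of arbitrary dimension. Element $j$ reads $v$ through a linear map $M_j$ with values in $\R^r$; we call $M_jv$ its \emph{field}. A sequential pass performs, for $j=1,\dots,N$,
\begin{equation}\label{eq:seq}
  v\leftarrow v-\phi_j(z_j),\qquad z_j\sim p_j(\cdot\mid M_jv),\qquad v\leftarrow v+\phi_j(z_j).
\end{equation}
In latent Dirichlet allocation (LDA), $z_j$ is the topic of a token, $v$ is the table of counts, and $M_j$ selects and normalizes the counts that the token needs. In an Ising model, $v$ is the spin vector and $M_j$ is a row of the coupling matrix. Our upper bounds do not require the kernels $p_j$ to be the conditionals of a joint distribution.

Let $z^t$ be the configuration after pass $t$. The \emph{trace} is $(z^1,\dots,z^T)$. It contains every draw and therefore determines every intermediate state of~\eqref{eq:seq}. We write $Q$ for its law, and put $J_{jl}(z)=M_j\phi_l(z)$.

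\section{Rules for Parallelization}

Each element $j$ receives a label $I_j$, independently and uniformly from $\{1,\dots,m\}$, and is stored on thread $I_j$. The partition is \emph{redrawn} if new labels are chosen for every pass, and \emph{fixed} if the labels are kept. The labels are independent of $z^0$ and are not part of the trace. All laws of traces below are averaged over them.

At the start of a pass every thread copies $v$. It then processes its elements in increasing order, using only its own copy:
\begin{equation}\label{eq:par}
  v\leftarrow v-b\,\phi_j(z_j),\qquad z_j\sim p_j(\cdot\mid M_jv),\qquad v\leftarrow v+a\,\phi_j(z_j).
\end{equation}
At the end of pass $t$, one aggregation restores the exact counts $v^t=\sum_l\phi_l(z_l^t)$. The rules differ in the weights $a$ and $b$.

\subsection{Two existing rules}

The choice $a=b=1$ is the accumulation rule of distributed LDA~\cite{newman}.

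The \emph{published Splash rule} is $a=m$, $b=1$. To see this, recall from~\cite[Sections 4.2--4.3]{splash} that a thread adds $m$ to a count and declares a delayed addition of $-m$. At synchronization, the immediate additions are averaged and the pending delayed operations are divided by $m$. The removal executed in the next pass therefore has weight one. Our statements about Splash concern this written specification.

\subsection{The balanced rule}

The balanced rule is $a=b=m$. Its synchronization step is the plain average of the $m$ copies. In Splash, it amounts to leaving pending delayed operations unscaled and averaging them when they are executed. It costs no additional computation or communication.

We analyze all rules with $a=m$ and $1\le b\le m$ together. Let $\gamma=b/m$. If element $j$ were assigned to thread $i$ in pass $t$, it would see the field
\[
  u^t_{j,i}=M_j\Big(v^{t-1}+\sum_{l<j:\,I_l=i}\big(m\phi_l(z_l^t)-b\phi_l(z_l^{t-1})\big)-b\phi_j(z_j^{t-1})\Big).
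\]
We compare it with the following function of the trace:
\begin{equation}\label{eq:h}
  h_j^t=\sum_{l<j}\Big(J_{jl}(z_l^t)+(1-\gamma)J_{jl}(z_l^{t-1})\Big)+\sum_{l>j}J_{jl}(z_l^{t-1}).
\end{equation}
Let $Q_\gamma$ be the law of the sequential process $z_j^t\sim p_j(\cdot\mid h_j^t)$. For the balanced rule, $Q_\gamma=Q_1=Q$. Writing $\xi_{l,i}=m\one\{I_l=i\}-1$, we have
\begin{equation}\label{eq:e}
  e^t_{j,i}:=u^t_{j,i}-h_j^t=\sum_{l<j}\xi_{l,i}\Big(J_{jl}(z_l^t)-\gamma J_{jl}(z_l^{t-1})\Big)-(b-1)J_{jj}(z_j^{t-1}).
\end{equation}

Identity~\eqref{eq:e} explains the role of reweighting. Since $\sum_i\xi_{l,i}=0$, the fields of the threads average to $h_j^t$, apart from the last term. This holds at every step of the pass, even though no thread knows $h_j^t$. An observer who does not know $I_j$ sees a mixture of the threads' kernels, and the first-order errors cancel in this mixture.

\subsection{A toy example}

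Consider one document and two known topics, $+1$ and $-1$, with a uniform prior on their proportions. Each topic emits either its own marker word or a common word $*$, with equal probability. The document consists of the four words $(+,-,*,*)$ repeated $N/4$ times. The topic of a marker word is forced. If $n_+$ and $n_-$ are the topic counts after removal, the collapsed sampler gives a $*$ token the topic $+1$ with probability $(n_++1)/(n_++n_-+2)$. When this is not a probability, the thread may draw arbitrarily. Let $S^t=\sum_jz_j^t$.

\begin{proposition}\label{prop:toy}
Draw $z^0$ from the posterior, under which $S^0/\sqrt N\Rightarrow\mathcal N(0,1)$. Fix $T\ge1$, and let $N,m\to\infty$ with $m\le N^{1/3}$. For a fixed or a redrawn partition:
\begin{enumerate}
\item[(a)] Under the balanced rule, the total variation distance between the law of $z^T$ and the posterior tends to zero.
\item[(b)] Under the published rule, $S^T/\sqrt N\Rightarrow\mathcal N(0,\sigma_T^2)$, where
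\[
  \sigma_0^2=1\quad\mbox{and}\quad\sigma_t^2=(\sqrt2-1)^2\sigma_{t-1}^2+\log2 .
\]
\end{enumerate}
\end{proposition}

The variances in (b) decrease from $\sigma_1^2\approx0.865$ to $\frac12(1+\sqrt2)\log2\approx0.837$. Thus the published rule understates the posterior uncertainty by a fraction that does not vanish with more data. The proof is in Appendix~\ref{app:rest}.

\section{Serializability Analysis}

We use three assumptions. The first says that influence is spread over many variables. The second asks for smooth kernels. The third says that the scan does not visit the variables influencing a given element in one short stretch around it. Norms are Euclidean norms and the associated operator norms.

\begin{assumption}\label{as:infl}
There are numbers $A_{jl}$ and $1\le D\le N$ such that $\|J_{jl}(z)\|\le A_{jl}\le1/D$ for all $j,l,z$, and $\sum_lA_{jl}\le1$ for all $j$.
\end{assumption}

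\begin{assumption}\label{as:smooth}
There is $L\ge1$ such that, for all $j$ and $z\in Z_j$, the function $h\mapsto\log p_j(z\mid h)$ is twice continuously differentiable on $\R^r$, its gradient and Hessian have norm at most $L$, and $p_j(z\mid0)\ge e^{-L}$.
\end{assumption}

\begin{assumption}\label{as:order}
The sequence $1,\dots,N$ can be cut into at most $R$ intervals, called blocks, such that for every $j$ the sum of $A_{jl}$ over the block containing $j$ is at most $1/(12L)$.
\end{assumption}

The bound $\sum_lA_{jl}\le1$ is a normalization. The strength of the interaction is carried by $L$, which may be any constant. For example, Assumptions~\ref{as:infl} and~\ref{as:smooth} hold for Ising and Potts models on any $D$-regular graph with couplings of size $O(1/D)$, at every fixed temperature. Assumption~\ref{as:order} holds in every scan order, with $R$ bounded, when $N/D$ is bounded and $N$ is large. For general $D$, it holds with $R=\lceil48L\rceil$ for all but a fraction $NRe^{-\Omega(D/L)}$ of the scan orders, by Bernstein's inequality for sampling without replacement.

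In the upper bounds, $C$ and $c$ denote positive constants that depend only on $L$, $R$ and $r$. They do not depend on the dimension of $v$. We write $P$ for the law of the parallel trace.

\paragraph{Redrawn partition}
Our first result covers a single pass, and any number of passes with new labels. It is proved in Appendix~\ref{app:fresh}.

\begin{theorem}\label{thm:fresh}
Let Assumptions~\ref{as:infl}--\ref{as:order} hold, and let $a=m\le D$ and $1\le b\le m$. If the partition is redrawn, then for every $z^0$,
\[
  \KL(P\,\|\,Q_\gamma)\le C\,\frac{Tm^2N}{D^2}\qquad\mbox{and}\qquad\TV(P,Q_\gamma)\le C\sqrt T\,\frac{m\sqrt N}{D}.
\]
\end{theorem}

For the balanced rule, this means that the parallel and sequential runs can be coupled so that all $TN$ draws agree, except with the probability on the right. Any guarantee for the sequential sampler, such as a mixing bound or a confidence interval for an ergodic average, transfers with this additive loss. For the published rule, the theorem identifies what is being simulated. It is the sequential algorithm~\eqref{eq:h} that keeps a fraction $1-1/m$ of each old assignment until the end of the pass.

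\paragraph{Fixed partition}
In Splash, local variables stay with their data elements. With a fixed partition, earlier passes reveal information about $I_j$, so the mixture over threads is no longer uniform. Differences between threads are also carried from one pass to the next, and could conceivably grow exponentially. The next result shows that the combined cost is only polynomial in $T$. It is proved in Appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{as:infl}--\ref{as:order} hold, and let $a=m$ and $1\le b\le m$. If the partition is fixed, then for every $z^0$,
\[
  \TV(P,Q_\gamma)\le C\,T\,\frac{m\sqrt N}{D}\Big(\frac ND+\log N\Big).
\]
\end{theorem}

Suppose that $D$ is of order $N$ and that the sequential sampler mixes in polylogarithmically many passes. Then the balanced rule samples the full target distribution, with vanishing total variation error, on $\sqrt N/\mathrm{polylog}(N)$ threads. Its only communication is one average of the shared variable per pass.

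\paragraph{Optimality}
An \emph{engine} for one pass is a procedure of the following form. It knows the whole model and $z^0$. It draws an arbitrary random seed, which is given to all threads and determines the partition. Each thread visits its elements in increasing order. At element $j$, it computes a field $u_j$ as an arbitrary function of the seed and its own earlier draws. It then stores a fresh draw from $p_j(\cdot\mid u_j)$. All rules~\eqref{eq:par} are engines. The following result is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $L,R,m_0,c>0$ with the following property. Let $m_0\le m\le D$ be integers and let $N$ be a multiple of $D$. There exist a Gibbs sampler satisfying Assumptions~\ref{as:infl}--\ref{as:order} with $r=1$, an initial state, and a division of the elements into groups of size $D$, such that for one pass
\[
  \TV(P,Q)\ge c\min\Big\{1,\frac{m\sqrt N}{D}\Big\}
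\]
for every engine obeying this load condition: for each group, with probability at least $0.99$, no thread holds more than $2D/m$ of its elements.
\end{theorem}

When $D=N$, the load condition only asks that no thread do more than twice its share of the work. Whenever $m\sqrt N\le D$, the uniform random partition obeys it, because the failure probability is at most $me^{-D/(3m)}\le\sqrt Ne^{-\sqrt N/3}$. Hence the one-pass bound of Theorem~\ref{thm:fresh} has the optimal joint dependence on $m$, $N$ and $D$.

\paragraph{Topic models}
Collapsed kernels are ratios of counts. They are not smooth everywhere, and a reweighted count may even be negative. It suffices to have smoothness near the sequential trajectory, as shown in Appendix~\ref{app:rest}.

\begin{corollary}\label{cor:local}
Consider a sequence of instances with $L,R,r$ fixed, along which the bound of Theorem~\ref{thm:fresh} or Theorem~\ref{thm:fixed}, according to the type of partition, tends to zero. In place of Assumption~\ref{as:smooth}, suppose that each $p_j$ agrees on a set $\Omega_j$ with a kernel satisfying it. Suppose that for a fixed $\rho>0$, with $Q_\gamma$-probability tending to one, $\Omega_j$ contains the ball of radius $\rho$ around $h_j^t$ for all $j,t$. Then $\TV(P,Q_\gamma)\to0$, however $p_j$ is defined outside $\Omega_j$.
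\end{corollary}

Consider LDA with a fixed number $K$ of topics, vocabulary size $W$, hyper-parameters $\alpha,\beta$, and a randomly shuffled scan order. Let $N_d$ be the length of document $d$ and $N_w$ the frequency of word $w$. A token $j=(d,w)$ receives topic $k$ with probability proportional to
\begin{equation}\label{eq:lda}
  \frac{n_{dk}+\alpha}{N_d}\cdot\frac{n_{wk}+\beta}{N_w}\Big/\frac{n_k+\beta W}{N}.
\end{equation}
Take its field to be $\frac13(n_{dk}/N_d,\ n_{wk}/N_w,\ n_k/N)_{k\le K}$. Assumption~\ref{as:infl} holds with
\[
  A_{jl}=\frac13\Big(\frac{\one\{d_l=d\}}{N_d}+\frac{\one\{w_l=w\}}{N_w}+\frac1N\Big),
\]
where $D$ is the smallest document length or word frequency. Suppose that, with high probability, the sequential sampler keeps the three fractions in~\eqref{eq:lda} in a fixed compact subinterval of $(0,\infty)$. Clipping them smoothly outside a larger interval gives the kernels required by Corollary~\ref{cor:local}. So the balanced rule with redrawn partitions is statistically serializable whenever $D\gg m\sqrt{TN}$. The numbers of documents and words may grow. The condition on the fractions is automatic if $W$ is fixed and $\alpha,\beta,D$ are of order $N$. See~\cite{jonasson} for sequential mixing with priors on this scale.

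\section{Related Work}

Reweighting and delayed operators are due to Zhang and Jordan~\cite{splash}, whose theory concerns stochastic gradient descent. The balanced rule is their reweighting principle applied to the net change of a count. In dual optimization, CoCoA$^+$~\cite{ma} similarly multiplies local changes by the number of machines. Comparing local iterates with their uncomputed average is standard for local SGD~\cite{stich}, and a $\sqrt N$ limit on the number of machines is familiar from the mean-squared error of one-shot averaging~\cite{zdw}. These works bound optimization or estimation error. They do not compare the laws of parallel and sequential runs.

For distributed LDA, Ihler and Newman~\cite{ihler} give bounds on the error of individual updates that are computed during the run. For Gaussian targets, Johnson et al.~\cite{johnson} show that stable Hogwild sampling has the correct mean, while its covariance is in general incorrect. Under Dobrushin's condition, De Sa et al.~\cite{desa} control events that depend on few variables. Under the same condition, Daskalakis et al.~\cite{daskalakis} obtain expected Hamming error $O(\tau\log N)$ at delay $\tau$. Our delay is of order $N$, our metric is total variation on the whole trace, and we do not need Dobrushin's condition. On the other hand, we modify the sampler and require dense interactions.

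Exact parallel methods also exist. Liu and Yin~\cite{liuyin} simulate single-site dynamics by repeatedly exchanging and recomputing tentative values. Partially collapsed samplers~\cite{magnusson} use conditional independence in a particular model and run a different chain. To our knowledge, no earlier result gives vanishing total variation error for the original chain, over a comparable class of models, with one draw per element and one synchronization per pass. The sampling lower bounds of Feng et al.~\cite{feng} rest on the locality of randomness, whereas Theorem~\ref{thm:lower} allows a shared seed.

The closest technique comes from the random batch method~\cite{jin}, in which particles interact with a rescaled random subsample. Das et al.~\cite{das} average out the batches and obtain a relative entropy bound for whole trajectories that is inverse quadratic in the batch size. Theorem~\ref{thm:fresh} uses this idea, with $D/m$ in the role of the batch size. Their batches are drawn from the current global state at every step, which in our setting would require communication at every step. Here a thread keeps its subsample for a whole pass, or for the whole run, and the values in that subsample are produced from the thread's own erroneous fields.

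\section{Conclusion}

Once removals are reweighted along with additions, threads that never communicate within a pass reproduce the law of the sequential Gibbs sampler, with optimal one-pass error of order $m\sqrt N/D$. The guarantee needs $D\gg m\sqrt N$, so it does not cover corpora with short documents or rare words. Theorem~\ref{thm:lower} shows that this restriction is unavoidable in the worst case for the engines considered here. It does not apply to systems that rewrite the user's kernel. We do not know whether the additional factor $\sqrt T(N/D+\log N)$ for a fixed partition can be removed.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:fresh}}
\label{app:fresh}

Define $f_{jl}(h)=\sum_zp_l(z\mid h)J_{jl}(z)$. Since $\|\nabla p_l(z\mid h)\|\le Lp_l(z\mid h)$, this function is $LA_{jl}$-Lipschitz. Its norm is at most $A_{jl}$. We need two lemmas, which are proved after the main argument. Let $\unif$ be the uniform distribution on the threads.

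\begin{lemma}\label{lem:step}
For every probability vector $q$ on the threads,
\[
  \KL\Big(\sum_iq_i\,p_j(\cdot\mid u^t_{j,i})\,\Big\|\,p_j(\cdot\mid h_j^t)\Big)
  \le C\Big(\frac{m^2}{D^2}+\frac1m\sum_i\|e^t_{j,i}\|^4+\|q-\unif\|_1^2\max_i\|e^t_{j,i}\|^2\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:gronwall}
Let $w_{jl}\ge0$. Suppose that for each $j$, the sum of $w_{jl}$ over all $l$ is at most $6L$, and the sum over the block of $j$ is at most $1/2$. If nonnegative numbers satisfy $x_j\le\delta+\sum_{l<j}w_{jl}x_l$ for all $j$, then $\max_jx_j\le(2+12L)^R\delta$.
\end{lemma}

Under both $P$ and $Q_\gamma$, the sequence $(z^t)$ is a Markov chain. By the chain rule for relative entropy, it suffices to treat one pass from an arbitrary $z^0$. We drop the superscript $t=1$.

Let $\mathcal F_j$ be generated by $(I_l,z_l)_{l\le j}$. All the fields $u_{j,i}$ are $\mathcal F_{j-1}$-measurable, and $I_j$ is independent of $\mathcal F_{j-1}$. Hence the law of $z_j$ given $\mathcal F_{j-1}$ is $\frac1m\sum_ip_j(\cdot\mid u_{j,i})$. Put $x_j=\max_i(\E\|e_{j,i}\|^4)^{1/4}$. The chain rule, convexity of relative entropy and Lemma~\ref{lem:step} give
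\begin{equation}\label{eq:chain}
  \KL(P\,\|\,Q_\gamma)\le\sum_{j=1}^N\E\,\KL\Big(\frac1m\sum_ip_j(\cdot\mid u_{j,i})\,\Big\|\,p_j(\cdot\mid h_j)\Big)\le C\sum_{j=1}^N\Big(\frac{m^2}{D^2}+x_j^4\Big).
\end{equation}

To bound $x_j$, fix $j$ and $i$, and let $X_l=\xi_{l,i}(J_{jl}(z_l)-\gamma J_{jl}(z_l^0))$ be the summand in~\eqref{eq:e}. Averaging over $I_l$ and $z_l$ gives
\[
  \E[X_l\mid\mathcal F_{l-1}]=\frac1m\sum_{i'}\big(f_{jl}(u_{l,i})-f_{jl}(u_{l,i'})\big),
\]
whose $L^4$ norm is at most $2LA_{jl}x_l$. Moreover,
\[
  \E[\|X_l\|^2\mid\mathcal F_{l-1}]\le4mA_{jl}^2\qquad\mbox{and}\qquad\E\|X_l\|^4\le16m^3A_{jl}^4 .
\]
Assumption~\ref{as:infl} gives $\sum_lA_{jl}^2\le D^{-1}$ and $\sum_lA_{jl}^4\le D^{-3}$. By the Burkholder--Rosenthal inequality,
\[
  \E\Big\|\sum_{l<j}\big(X_l-\E[X_l\mid\mathcal F_{l-1}]\big)\Big\|^4\le C\Big(\frac{m^2}{D^2}+\frac{m^3}{D^3}\Big).
\]
The last term of~\eqref{eq:e} has norm at most $m/D\le1$. Therefore
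\[
  x_j\le C\sqrt{m/D}+2L\sum_{l<j}A_{jl}x_l .
\]
By Assumption~\ref{as:order} and Lemma~\ref{lem:gronwall}, $x_j\le C\sqrt{m/D}$. Substituting in~\eqref{eq:chain} proves the first bound. The second follows from Pinsker's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

We omit the indices $j,t$. Assumption~\ref{as:smooth} gives $\|\nabla p\|\le L$ and $\|\nabla^2p\|\le2L^2$. By~\eqref{eq:e}, $\|\frac1m\sum_ie_i\|\le m/D$. Taylor's theorem therefore yields
\[
  \Big|\frac1m\sum_ip(z\mid u_i)-p(z\mid h)\Big|\le\frac{Lm}{D}+\frac{L^2}{m}\sum_i\|e_i\|^2 .
\]
Since the numbers $q_i-1/m$ sum to zero, we also have
\[
  \Big|\sum_i\Big(q_i-\frac1m\Big)p(z\mid u_i)\Big|\le L\|q-\unif\|_1\max_i\|e_i\| .
\]
By~\eqref{eq:h}, $\|h\|\le2$, so $p(z\mid h)\ge e^{-3L}$. There are at most $e^L$ values of $z$. The lemma follows by bounding relative entropy by the $\chi^2$ divergence. \qed

\subsection{Proof of Lemma~\ref{lem:gronwall}}

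Let $y_s$ be the maximum of $x_j$ over the first $s$ blocks, with $y_0=0$. Then $y_s\le\delta+y_s/2+6Ly_{s-1}$. Thus $y_s\le2\delta+12Ly_{s-1}$, and the claim follows by induction. \qed

\section{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}

Define
\begin{equation}\label{eq:eps}
  \eps^2=\frac mD\Big(\frac ND+\log N\Big)\qquad\mbox{and}\qquad e_*=\max_{t\le T,\,j,\,i}\|e^t_{j,i}\| .
\end{equation}
Note that $\eps^2\ge m/D\ge1/N$. We must show that $\TV(P,Q_\gamma)\le CT\sqrt N\eps^2$. This is trivial unless $T\le N$ and $\eps$ is below a small constant, so we assume both. In particular, $m\le D$.

Fix a step $(t,j)$. Let $H$ be the part of the trace preceding it, and let $I_{-j}$ be the labels of the other elements. Put $q_i=\Pr(I_j=i\mid H,I_{-j})$. The first lemma below says that the threads stay close together, uniformly in time. The second says that the trace reveals little about a single label. Their proofs follow the main argument.

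\begin{lemma}\label{lem:spread}
If $T\le N$ and $\eps\le c$, then $e_*\le C\eps$ with probability at least $1-CN^{-6}$.
\end{lemma}

\begin{lemma}\label{lem:info}
$\E\|q-\unif\|_1^2\le CT(\E e_*^2+mN/D^2)$.
\end{lemma}

By~\eqref{eq:e}, we always have $e_*\le2m+1\le3N$. Since $\eps^2\ge1/N$, the lemmas imply
\[
  \E e_*^4\le C\eps^4\qquad\mbox{and}\qquad\E\big[e_*^2\|q-\unif\|_1^2\big]\le CT\eps^4+CN^{-4}\le CT\eps^4 .
\]
The fields $u^t_{j,i}$ are functions of $(H,I_{-j})$. Hence the law of $z_j^t$ given $(H,I_{-j})$ is $\sum_iq_ip_j(\cdot\mid u^t_{j,i})$. Apply the chain rule, convexity and Lemma~\ref{lem:step}, as in~\eqref{eq:chain}. Each of the $TN$ steps contributes at most $CT\eps^4$, so $\KL(P\,\|\,Q_\gamma)\le CT^2N\eps^4$. Pinsker's inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}

Fix $j$ and $i$. For a finite set $\mathcal G$ of deterministic vectors $g\in\R^N$ with $|g_l|\le A_{jl}$, let $Y=\max_{g\in\mathcal G}\sum_l\xi_{l,i}g_l$. The summands are independent, centered and bounded by $B=m/D$, and each sum has variance at most $V=m/D$. The inequality of Klein and Rio~\cite[Theorem 1.1]{kleinrio} states that under these conditions
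\[
  \Pr(Y\ge\E Y+x)\le\exp\Big(-\frac{x^2}{2V+4B\,\E Y+3Bx}\Big).
\]
Since $m\log N/D\le\eps^2\le1$, it follows that
\begin{equation}\label{eq:talagrand}
  \Pr(Y>2\E Y+C\eps)\le N^{-9}.
\end{equation}

\paragraph{Step 1: weights.}
For any index set $U$, we have $\sum_{l\in U}|\xi_{l,i}|A_{jl}\le2\sum_{l\in U}A_{jl}+\sum_{l\in U}\xi_{l,i}A_{jl}$. Apply~\eqref{eq:talagrand} to single vectors, for which $\E Y=0$. If $\eps$ is small enough, then except with probability $2N^{-9}$,
\begin{equation}\label{eq:weights}
  \sum_l|\xi_{l,i}|A_{jl}\le3\qquad\mbox{and}\qquad\sum_{l\text{ in the block of }j}|\xi_{l,i}|A_{jl}\le\frac1{4L}.
\end{equation}
Define $G^t=\sum_{l<j}\xi_{l,i}J_{jl}(z_l^t)$. Applying~\eqref{eq:talagrand} to each coordinate with both signs gives $\|G^0\|\le C\eps$, except with probability $CN^{-9}$.

\paragraph{Step 2: a bound over all possible traces.}
Write $h_l(y,y')$ for the field~\eqref{eq:h} of element $l$ when $(z^t,z^{t-1})=(y,y')$. We claim that, except with probability $CN^{-9}$,
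\begin{equation}\label{eq:uniform}
  \max_{y,y'}\Big\|\sum_{l<j}\xi_{l,i}f_{jl}(h_l(y,y'))\Big\|\le C\eps .
\end{equation}
Let $Y$ be the maximum of one signed coordinate of this sum. By~\eqref{eq:talagrand}, it is enough to show that $\E Y\le C\eps$.

We use Maurer's contraction inequality~\cite{maurer}. If real functions $\psi_l$ and vector functions $\Phi_l$ on a finite set satisfy $|\psi_l(s)-\psi_l(s')|\le\|\Phi_l(s)-\Phi_l(s')\|$, then
\[
  \E\max_s\sum_l\eta_l\psi_l(s)\le\sqrt2\,\E\max_s\sum_l\langle\boldsymbol\eta_l,\Phi_l(s)\rangle .
\]
Here the $\eta_l$ and the coordinates of the $\boldsymbol\eta_l$ are independent fair signs. We symmetrize $Y$ and apply this inequality conditionally on the labels, obtaining
\[
  \E Y\le2\sqrt2\,Lm\,\E\max_{y,y'}\sum_{l<j}\one\{I_l=i\}A_{jl}\langle\boldsymbol\eta_l,h_l(y,y')\rangle .
\]
By~\eqref{eq:h}, the last sum is a sum of $2N$ terms, each depending on a single coordinate $y_k$ or $y'_k$. When that coordinate has value $z$, the term is
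\[
  \sum_{l<j}\one\{I_l=i\}A_{jl}\,\omega_{lk}\langle\boldsymbol\eta_l,J_{lk}(z)\rangle
\]
for deterministic $\omega_{lk}\in[0,1]$. Its second moment is at most $m^{-1}\sum_lA_{jl}^2A_{lk}^2$. There are at most $e^L$ values of $z$. Maximizing each term separately and using the Cauchy--Schwarz inequality, we get
\[
  \E Y\le C\sqrt m\sum_{k=1}^N\Big(\sum_lA_{jl}^2A_{lk}^2\Big)^{1/2}
  \le C\sqrt{mN}\Big(\sum_lA_{jl}^2\sum_kA_{lk}^2\Big)^{1/2}\le\frac{C\sqrt{mN}}{D}\le C\eps .
\]

\paragraph{Step 3: recursion in the scan position.}
For $t\ge1$, let $u_l^t=u^t_{l,I_l}$ be the field that was actually used. Decompose
\[
  G^t=\sum_{l<j}\xi_{l,i}\big(J_{jl}(z_l^t)-f_{jl}(u_l^t)\big)
  +\sum_{l<j}\xi_{l,i}\big(f_{jl}(u_l^t)-f_{jl}(h_l^t)\big)
  +\sum_{l<j}\xi_{l,i}f_{jl}(h_l^t).
\]
Given all the labels, the first sum is a martingale whose increments are bounded by $2|\xi_{l,i}|A_{jl}$. Under~\eqref{eq:weights}, the squares of these bounds sum to at most $12m/D$. By Azuma's inequality, the first sum then has norm at most $C\eps$, except with probability $CN^{-9}$. The third sum is bounded by~\eqref{eq:uniform}. The second has norm at most $L\sum_{l<j}|\xi_{l,i}|A_{jl}x_l$, where now
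\[
  x_l=\max_{t\le T}\max_{i'}\|e^t_{l,i'}\| .
\]
There are at most $N^3$ triples $(t,j,i)$, so all of these bounds hold together with probability at least $1-CN^{-6}$. By~\eqref{eq:e}, $\|e^t_{j,i}\|\le\|G^t\|+\|G^{t-1}\|+m/D$. Letting $i(j)$ be a thread that attains $x_j$, we obtain
\[
  x_j\le C\eps+2L\sum_{l<j}|\xi_{l,i(j)}|A_{jl}\,x_l .
\]
The maximum over passes appears on both sides, so no factor depending on $T$ arises. By~\eqref{eq:weights}, Lemma~\ref{lem:gronwall} applies and gives $e_*\le C\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:info}}

Let $P_I$ be the law of $H$ given the labels $I$. Let $I'$ be obtained from $I$ by resampling $I_j$, independently of everything else. The conditional mutual information of $I_j$ and $H$ given $I_{-j}$ equals $\E\,\KL(q\,\|\,\unif)$. By convexity it is at most $\E\,\KL(P_I\,\|\,P_{I'})$. Pinsker's inequality thus gives
\[
  \E\|q-\unif\|_1^2\le2\,\E\,\KL(P_I\,\|\,P_{I'}).
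\]
The score $\nabla\log p_l(z\mid u)$ has mean zero under $p_l(\cdot\mid u)$. Hence Taylor's theorem and Assumption~\ref{as:smooth} give
\[
  \KL\big(p_l(\cdot\mid u)\,\|\,p_l(\cdot\mid u')\big)\le\tfrac L2\|u-u'\|^2 .
\]
By the chain rule, it remains to sum $\E\|u-u'\|^2$ over the steps in $H$. Here the trace is generated with labels $I$, and $u,u'$ are the fields that $I$ and $I'$ assign to the step on that same trace.

At a visit to element $j$, the two fields are $u^s_{j,I_j}$ and $u^s_{j,I'_j}$ for some pass $s$, because the family $(u^s_{j,i})_i$ does not involve $I_j$. They differ by at most $2e_*$. At a visit to $l\ne j$, the fields agree unless $I_l\in\{I_j,I_j'\}$, which has probability at most $2/m$. In that case they differ at most by the contribution of element $j$, whose norm is at most $2m/D$. Each pass therefore contributes at most $4\E e_*^2+8mN/D^2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
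\label{app:lower}

Put two elements in the same group if they are congruent modulo $N/D$. Each element holds two spins, $z_j=(y_j,y'_j)\in\{-1,1\}^2$, and we let $s_j=(y_j+y'_j)/2$. The target distribution is
\[
  \pi(z)\propto\exp\Big(-\frac{2\lambda}{D}\sum_{j<l\text{ in the same group}}s_js_l\Big),
\]
where $\lambda\ge1$ is an absolute constant chosen below. The field $h_j$ is $1/D$ times the sum of the other $s_l$ in the group. Given a field $h$, the kernel draws two independent spins with mean $\mu(h)=-\tanh(\lambda h)$. Assumptions~\ref{as:infl} and~\ref{as:smooth} hold with $L=2\lambda^2$. Since the groups are interleaved, Assumption~\ref{as:order} holds with $R=\lceil24L\rceil$ once $D\ge24L$. We start from $z_j^0=(1,-1)$, so all the initial $s_j$ are zero.

Let $\tau=\TV(P,Q)$. We may assume that $\tau\le0.01$. As before, $h_j$ is the sequential field computed from the trace, and $u_j$ is the field chosen by the engine. The sequential sampler keeps the sum of each group unusually small. The next lemma, proved below, shows that independent threads can imitate this only by departing from the sequential fields.

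\begin{lemma}\label{lem:energy}
There are absolute constants $\lambda,m_0,c_1>0$ such that, if $m\ge m_0$ and $\tau\le0.01$, then for each group $g$,
\[
  \Gamma_g:=\sum_{j\in g}\big(\mu(u_j)-\mu(h_j)\big)^2\ge c_1m
\]
with probability at least $0.93$ under the engine.
\end{lemma}

We detect this departure through the correlation of the two spins. Given a trace, draw independent signs $Y_j$ with means
\[
  \tfrac14\big(y_j-\mu(h_j)\big)\big(y'_j-\mu(h_j)\big)\in[-1,1].
\]
Under $Q$, the $Y_j$ are independent fair signs. Under the engine, the mean of $Y_j$ given the seed and all the earlier draws and signs is
\[
  \delta_j=\tfrac14\big(\mu(u_j)-\mu(h_j)\big)^2\ge0 .
\]
Let $V_j=Y_1+\dots+Y_j$. Define $F_j(x)=\Pr(x+B_{2N+1-j}>0)$, where $B_n$ is a sum of $n$ fair signs. Then $F_{j-1}(x)=\frac12(F_j(x+1)+F_j(x-1))$, so $\E_QF_N(V_N)=F_0(0)$. Since $F_N(V_N)$ is a randomized function of the trace with values in $[0,1]$, telescoping gives
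\begin{equation}\label{eq:hybrid}
  \tau\ge\E_PF_N(V_N)-F_0(0)=\frac12\sum_{j=1}^N\E_P\Big[\delta_j\big(F_j(V_{j-1}+1)-F_j(V_{j-1}-1)\big)\Big].
\end{equation}
Every term is nonnegative. If $x$ has the parity of $j-1$, then $F_j(x+1)-F_j(x-1)=\Pr(B_{2N+1-j}=-x)$. By Stirling's formula this is at least $c/\sqrt N$ when $|x|\le10\sqrt N$ and $N\ge m_0$.

By Kolmogorov's inequality, the event $\{\max_j|V_j|\le10\sqrt N\}$ has probability at least $0.99$ under $Q$, and hence at least $0.98$ under the engine. For each group, it occurs together with the event of Lemma~\ref{lem:energy} with probability at least $0.9$. Summing~\eqref{eq:hybrid} over the $N/D$ groups gives
\[
  \tau\ge\frac{c}{8\sqrt N}\cdot\frac ND\cdot0.9\,c_1m ,
\]
which proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}

\paragraph{The sequential sampler.}
Fix a group, and let $S_k$ be the sum of its first $k$ new values $s_j$. Under $Q$, the next increment lies in $\{-1,0,1\}$ and has conditional mean $-\tanh(\lambda S_k/D)$, whose sign is opposite to that of $S_k$. Expanding the second and fourth powers gives $\E S_k^2\le k$ and $\E S_{k+1}^4\le\E S_k^4+6k+1$. Thus $\E S_k^4\le3D^2$. Using $x\tanh x\ge x^2-x^4/3$, we get
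\[
  \E S_{k+1}^2\le\Big(1-\frac{2\lambda}{D}\Big)\E S_k^2+1+\frac{2\lambda^3}{D}.
\]
For $D\ge2\lambda^3$, induction yields $\E S_k^2\le D/\lambda$. Consequently $\E\sum_{j\in g}\mu(h_j)^2\le\lambda$. By Markov's inequality and $\tau\le0.01$,
\begin{equation}\label{eq:typical}
  P\Big(|S_D|\le10\sqrt{D/\lambda}\Big)\ge0.98\qquad\mbox{and}\qquad P\Big(\sum_{j\in g}\mu(h_j)^2\le100\lambda\Big)\ge0.98 .
\end{equation}

\paragraph{A single thread.}
Condition on a seed for which the load bound holds in this group. Suppose that thread $i$ holds $n_i\le2D/m$ elements of the group. Let $X_i$ and $\mathcal E_i$ be the sums of $s_j$ and of $\mu(u_j)^2$ over these elements. The pairs $(X_i,\mathcal E_i)$ are independent. Put $c_0=72^{-2}$. Call thread $i$ \emph{active} if $\Pr(\mathcal E_i>c_0)>1/8$, and \emph{passive} otherwise.

Consider a passive thread with $n_i\ge1$. Generate each of its spins by thresholding a fresh uniform variable, and generate a fair spin by thresholding the same variable at $1/2$. Let $s_j^\circ$ and $X_i^\circ$ be the corresponding quantities for the fair spins. Given the past, $|s_j-s_j^\circ|$ has mean at most $|\mu(u_j)|$. Stop just before the step at which the running sum of $\mu(u_j)^2$ would exceed $c_0$. By the Cauchy--Schwarz inequality, the stopped sum of $|s_j-s_j^\circ|$ has mean at most $\sqrt{c_0n_i}$. Markov's inequality and passivity give
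\[
  \Pr\big(|X_i-X_i^\circ|>\sqrt{n_i}/9\big)\le\tfrac18+\tfrac18 .
\]
The variable $X_i^\circ+n_i$ is binomial with parameters $2n_i$ and $1/2$, so its atoms have mass at most $(3n_i+1)^{-1/2}$. An interval of length $\sqrt{n_i}/3$ contains at most $\max\{1,2\sqrt{n_i}/3\}$ integers, and so contains $X_i^\circ$ with probability at most $1/2$. It follows that any interval of length $\ell_i=\sqrt{n_i}/9$ contains $X_i$ with probability at most $3/4$.

\paragraph{Many threads are active.}
Let $\mathcal C(X,\ell)$ be the largest probability that $X$ lies in an interval of length $\ell$. The Kolmogorov--Rogozin inequality~\cite{rogozin} states that, for independent $X_i$ and $0<\ell_i\le\ell$,
\[
  \mathcal C\Big(\sum_iX_i,\ell\Big)\le C_0\,\ell\,\Big(\sum_i\ell_i^2\big(1-\mathcal C(X_i,\ell_i)\big)\Big)^{-1/2}
\]
with an absolute constant $C_0$. Suppose that at most $m/4$ threads are active. Then the passive threads hold at least $D/2$ elements of the group. Apply the inequality to them with $\ell=20\sqrt{D/\lambda}$, which exceeds every $\ell_i$ if $m\ge\lambda$. Adding the independent sums of the active threads cannot increase $\mathcal C$. Thus, given the seed,
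\[
  \Pr\Big(|S_D|\le10\sqrt{D/\lambda}\Big)\le20C_0\sqrt{648/\lambda}.
\]
Choose $\lambda$ so that the right-hand side is at most $0.01$. By~\eqref{eq:typical}, such seeds have total probability at most $0.02/0.99<0.03$. The load bound fails with probability at most $0.01$. So more than $m/4$ threads are active with probability at least $0.96$.

Given a seed with this many active threads, Chernoff's bound shows that at least $m/64$ of them have $\mathcal E_i>c_0$ with probability at least $0.99$, if $m_0$ is large. Hence $\sum_{j\in g}\mu(u_j)^2\ge c_0m/64$ with probability at least $0.95$. Combining this with~\eqref{eq:typical} and $(x-y)^2\ge x^2/2-y^2$, we find that
\[
  \Gamma_g\ge\frac{c_0m}{128}-100\lambda\ge\frac{c_0m}{256}
\]
with probability at least $0.93$, for $m_0$ large enough. \qed

\section{Proofs of Corollary~\ref{cor:local} and Proposition~\ref{prop:toy}}
\label{app:rest}

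\subsection{Proof of Corollary~\ref{cor:local}}

Let $\tilde P$ and $\tilde Q_\gamma$ be the laws obtained with the smooth kernels. By the relevant theorem, $\TV(\tilde P,\tilde Q_\gamma)\to0$. A process and its smooth version can be coupled until a field first leaves its set $\Omega_j$. Thus $\TV(Q_\gamma,\tilde Q_\gamma)\to0$. The same coupling shows that the hypothesis may be verified under either of these two laws. It follows that under $\tilde P$, with probability tending to one, $\Omega_j$ contains the ball of radius $\rho$ around $h_j^t$ for all $j,t$.

If either bound tends to zero, then $N\to\infty$, $T\le N$ eventually, and the number $\eps$ in~\eqref{eq:eps} tends to zero. Lemma~\ref{lem:spread} gives $e_*<\rho$ with probability tending to one. For a redrawn partition, we apply that lemma to each pass and take a union bound. Hence the smooth parallel process uses only fields in the sets $\Omega_j$, with probability tending to one, and $\TV(P,\tilde P)\to0$. \qed

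\subsection{Proof of Proposition~\ref{prop:toy}}

Take $\phi_j(z)=(z,1)$, so that $v=(s,n)=(n_+-n_-,\,n_++n_-)$, and let $M_jv=v/(\sqrt2N)$. Then $D=N$. For a marker word, $Z_j$ is a single point. For a $*$ token, the new value has mean $s/(n+2)$. Multiply this mean by a smooth function of $(s/N,n/N)$ with values in $[0,1]$ that equals one on
\[
  \Omega=\{|s|\le N/4,\ N/2\le n\le3N\}
\]
and vanishes unless $|s|\le N/3$ and $0.4N\le n\le4N$. The modified sampler satisfies Assumptions~\ref{as:infl}--\ref{as:order} with absolute constants for large $N$. The bounds of both theorems tend to zero.

Under the posterior, the proportion $\theta$ of topic $+1$ has law $\mathrm{Beta}(N/4+1,N/4+1)$. Given $\theta$, the $N/2$ free variables are independent with mean $2\theta-1$. Since $\sqrt N(2\theta-1)\Rightarrow\mathcal N(0,2)$, we have $S^0/\sqrt N\Rightarrow\mathcal N(0,\frac12+\frac12)$. This representation also shows that $\max_j|\sum_{l\le j}z_l^0|=O_p(\sqrt N)$ and that $\Pr(|S^0|>N/8)\le Ce^{-cN}$.

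\paragraph{Part (a).}
Every intermediate state of the sequential sampler has the posterior law. By a union bound, all $TN$ states satisfy $|s|\le N/8$ with probability tending to one. Corollary~\ref{cor:local} applies with $\gamma=1$.

\paragraph{Part (b).}
We work under $Q_{1/m}$ with the modified kernels. Assume inductively that $S^{t-1}/\sqrt N\Rightarrow\mathcal N(0,\sigma_{t-1}^2)$ and that the partial sums of $z^{t-1}$ are uniformly $O_p(\sqrt N)$. Let $U_j$ be $S^{t-1}$ plus the sum of the new values of the $*$ tokens up to position $j$. Then $U_N=S^{t-1}+S^t$. Since $m\to\infty$, equation~\eqref{eq:h} shows that the counts used at position $j$ satisfy
\[
  s=U_{j-1}+o_p(\sqrt N)\qquad\mbox{and}\qquad N\le n+2=(N+j)(1+o(1)),
\]
uniformly in $j$. Let $\zeta_j$ be $z_j^t$ minus its conditional mean. For a $*$ token, that mean is at most $|s|/N$ in absolute value. Doob's inequality for $\sum\zeta_j$ and Gronwall's inequality give $\max_j|U_j|=O_p(\sqrt N)$. This proves the inductive claim about partial sums, and verifies the hypothesis of Corollary~\ref{cor:local}. It also shows that, uniformly over the $*$ positions,
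\[
  U_j=\Big(1+\frac1{N+j}\Big)U_{j-1}+\zeta_j+o_p(N^{-1/2}).
\]
Solving the recursion gives $U_N=\kappa_0S^{t-1}+\sum_j\kappa_j\zeta_j+o_p(\sqrt N)$, where
\[
  \kappa_j=\prod_{*\text{ positions }l>j}\Big(1+\frac1{N+l}\Big)=\sqrt{\frac{2}{1+j/N}}+O(1/N).
\]
The increments $\zeta_j$ are bounded. Their conditional variances are $1-o_p(1)$ uniformly over the $*$ positions, and zero elsewhere. The predictable variation of $N^{-1/2}\sum_j\kappa_j\zeta_j$ therefore tends in probability to
\[
  \frac12\int_0^1\frac{2\,dx}{1+x}=\log2 .
\]
By the martingale central limit theorem, applied conditionally on $z^{t-1}$, this sum is asymptotically $\mathcal N(0,\log2)$ and independent of $S^{t-1}/\sqrt N$. Since $S^t=U_N-S^{t-1}$ and $\kappa_0\to\sqrt2$, we obtain $\sigma_t^2=(\sqrt2-1)^2\sigma_{t-1}^2+\log2$. Corollary~\ref{cor:local} transfers this limit to the published rule. \qed

\end{document}
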